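# Combinatorial Optimization over Time: a short proof of the 1.691-approximation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the over-time version of a combinatorial maximization problem, a feasible set is chosen at each of $T$ time steps, and an element that is activated stays selected for a prescribed duration. Adjiashvili, Bosio and Weismantel proved that if linear maximization over an independence system has a polynomial time $\beta$-approximation, then its over-time version has a polynomial time $\alpha\beta$-approximation, where $\alpha\approx1.691030$. Their analysis rests on an infinite-dimensional linear program and on a long verification of a dual solution.

We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. It consists of one telescoping sum and one induction with two cases. The idea is to weight the time steps by the increments of a knapsack value function. The argument also identifies the exact worst-case ratio of the algorithm for every $T$ and every rational $\beta\ge1$.

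## 1 Introduction

A simple way to plan over a time horizon is to find one good static solution and repeat each of its elements as often as it fits. Adjiashvili, Bosio and Weismantel [1] showed that, for independence systems, this loses no more than it does for the integer knapsack. This paper gives a direct explanation of that fact.

Write $[n]=\{1,\dots,n\}$. An *independence system* (IS) is a pair $(A,\mathcal X)$, where $A$ is finite and $\mathcal X$ is a nonempty family of subsets of $A$ that is closed under taking subsets. For $w\in\mathbb Q^A$ let $w(S)=\sum_{a\in S}w_a$. A *$\beta$-approximation algorithm for linear maximization*, with $\beta\ge1$, takes $w$ and returns some $G\in\mathcal X$ such that $\beta w(G)\ge w(S)$ for all $S\in\mathcal X$.

The *linear maximization problem over time* has as further input a horizon $T\in\mathbb N_+$ and durations $\tau_a\in[T]$, all encoded in binary. A *solution over time* is a sequence $\mathcal S=(S_1,\dots,S_T)$ with two properties:

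1) every $S_t$ belongs to $\mathcal X$;

2) for every $a\in A$, the times $t$ with $a\in S_t$ can be partitioned into intervals of $\tau_a$ consecutive integers, called the *activations* of $a$.

The objective is to maximize $w(\mathcal S)=\sum_{t\in[T]}w(S_t)$. Thus each activation of $a$ earns $\tau_aw_a$.

Define $s_1=1$ and $s_{j+1}=s_j(s_j+1)$ for $j\ge1$, and let
$$\alpha=\sum_{j\ge1}\frac1{s_j}=1+\frac12+\frac16+\frac1{42}+\dots\approx1.691030 .$$
We reprove the main result of [1], which is Theorem 3 there.

**Theorem 1.** *Suppose that linear maximization over an IS $(A,\mathcal X)$ has a polynomial time $\beta$-approximation algorithm, where $\beta$ may depend on $(A,\mathcal X)$. Then linear maximization over time on $(A,\mathcal X)$ has a polynomial time $\alpha\beta$-approximation algorithm.*

As in [1], the output is encoded compactly, and the running time is polynomial in the input size even when $T$ is exponentially large.

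The proof bounds the ratio by $\beta f(T)$, where $f(T)\le\alpha$ is the optimum of an explicit integer knapsack instance that depends only on $T$. It uses no linear programming, needs no separate treatment of small horizons, and relies on no outside result.

Section 2 discusses earlier work and the origin of each ingredient. Section 3 recalls the algorithm and proves Theorem 1, using one claim whose short proof is in Appendix A. Section 4 concludes. Appendix B shows that the analysis is exact, and is not needed for Theorem 1.

## 2 Related Work

The model, the algorithm and Theorem 1 are due to Adjiashvili, Bosio and Weismantel [1]. So is the starting point of our analysis, which is to compare the algorithm's static solution with the sets $S_t$ of an optimal solution over time. Their proof samples these sets at $q$ roughly equidistant times, for every $q\in[T]$, and collects the resulting inequalities in a linear program. This program is bounded by an infinite-dimensional one, for which a dual solution of value $\alpha$ is constructed. Its feasibility is checked by a case analysis involving quadratic estimates and residues of the numbers $s_j$. None of these steps (Claims 1–5 of [1]) is needed here. The same authors and Zenklusen study time-expanded packing problems in [2]. We were unable to consult the text of [2], so our comparison is with [1], the only earlier proof that we have seen.

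For the integer knapsack, the algorithm is the total-value heuristic of Kohli and Krishnamurti [7], who proved the tight ratio $\alpha$. The constant arose earlier in bin packing, in the work of Baker and Coffman [3] and of Lee and Lee [8]. Our function $h$ is the harmonic weight of that literature, without truncation for small items. The inequality $f(T)\le\alpha$ is the classical bound on the harmonic weight of one bin. We do not claim it as new: Appendix A arranges the standard case distinction as an induction. Sharma [9] gives a detailed treatment of the truncated versions.

Our weighting of the time steps can be read as a stretching of the time axis. The closest idea we know is the rescaling of box packings by dual feasible functions, due to Fekete and Schepers [5]. Caprara [4] applied it with harmonic weights to geometric bin packing; see also [10, Section 3]. The superadditivity of knapsack value functions, which gives inequality (2) below, is classical as well; see Gilmore and Gomory [6]. Our contribution is the observation that the increments of this value function carry the single-bin bound over to every independence system.

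## 3 Results

Let $T_a=\lfloor T/\tau_a\rfloor$ be the largest possible number of activations of $a$. We analyze the following algorithm from [1].

**Algorithm 1** (Best Repeat)

1. Compute $w'_a=T_a\tau_aw_a$ for every $a\in A$.
2. Run the $\beta$-approximation algorithm with weights $w'$, obtaining $G\in\mathcal X$.
3. Activate each $a\in G$ exactly $T_a$ times in succession, starting at time 1.

At each time the active elements form a subset of $G$, so the result is a solution over time. It is encoded by $G$, and it is computed with $O(|A|)$ arithmetic operations and one call to the static algorithm, on weights of polynomial size. Its value is $\mathrm{Alg}=w'(G)$, and hence
$$w'(S)\le\beta\,\mathrm{Alg}\qquad\text{for all }S\in\mathcal X.\tag{1}$$
Taking $S=\emptyset$ shows that $\mathrm{Alg}\ge0$. (If the static algorithm accepts only nonnegative weights, run it with the weights $\max\{w'_a,0\}$ and delete the elements of negative weight from $G$. Then (1) still holds.)

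### 3.1 The approximation guarantee

Fix $T$. Consider the integer knapsack with one item type for each size $\ell\in[T]$, of value
$$h(\ell)=\frac1{\lfloor T/\ell\rfloor}.$$
For $t\in\{0,\dots,T\}$, let $f(t)$ be its optimum at capacity $t$:
$$f(t)=\max\Big\{\sum_{i=1}^nh(\ell_i)\ :\ n\ge0,\ \ \ell_1,\dots,\ell_n\in[T],\ \ \sum_{i=1}^n\ell_i\le t\Big\}.$$
The function $f$ is used only in the analysis. It is nondecreasing, and $f(0)=0$. Adding an item of size $\ell$ to an optimal packing for capacity $u$ gives
$$h(\ell)\le f(u+\ell)-f(u)\qquad\text{for integers }u\ge0,\ \ell\ge1\text{ with }u+\ell\le T.\tag{2}$$

The following form of the classical harmonic bound is proved in Appendix A.

**Claim 1.** *If $j\ge1$ and $t$ is an integer with $0\le t\le T/s_j$, then $f(t)\le\sum_{i\ge j}1/s_i$. In particular, $f(T)\le\alpha$.*

*Proof of Theorem 1.* Let $(S_1,\dots,S_T)$ be an optimal solution over time, of value $\mathrm{Opt}$. It uses no element of negative weight, because deleting such an element from every $S_t$ would preserve feasibility and increase the value.

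Give time $t\in[T]$ the multiplier $\lambda_t=f(t)-f(t-1)$. These multipliers are nonnegative and sum to $f(T)$.

Consider an activation $I=\{u+1,\dots,u+\tau_a\}$ of an element $a$ in the optimal solution. Since $w'_a\ge0$, inequality (2) bounds what it earns:
$$\tau_aw_a\;=\;h(\tau_a)\,w'_a\;\le\;\big(f(u+\tau_a)-f(u)\big)\,w'_a\;=\;\sum_{t\in I}\lambda_t\,w'_a .$$
Now sum over all activations. Whenever $a\in S_t$, exactly one activation of $a$ contains $t$, and otherwise none does. Together with (1) and Claim 1, this gives
$$\mathrm{Opt}\;\le\;\sum_{t=1}^T\lambda_t\,w'(S_t)\;\le\;f(T)\,\beta\,\mathrm{Alg}\;\le\;\alpha\beta\,\mathrm{Alg}.\tag{3}$$
This proves the theorem. □

The proof also covers the multiset version mentioned in [1]. There the multiplicity of $a$ in $S_t$ equals the number of activations of $a$ that contain $t$, which is all that the summation requires.

As an example, for $T=3$ the values of $f$ are $0,\frac13,1,\frac43$, and (3) reads
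$$\mathrm{Opt}\le\tfrac13w'(S_1)+\tfrac23w'(S_2)+\tfrac13w'(S_3)\le\tfrac43\,\beta\,\mathrm{Alg}.$$

The factor $\beta f(T)$ in (3) is best possible for this algorithm at every horizon, as we show in Appendix B. In the next statement, $f(T)$ is always computed with the item values $h$ belonging to the horizon $T$.

**Proposition 1.** *Fix $T\in\mathbb N_+$ and a rational $\beta\ge1$. The worst-case ratio of Best Repeat, over all IS instances with horizon $T$ and all $\beta$-approximate answers in step 2, is exactly $\beta f(T)$. Moreover, $f(T)\to\alpha$ as $T\to\infty$.*

## 4 Conclusion and Future Work

The guarantee of Best Repeat follows from one weighted sum of the inequalities (1). The multipliers depend only on $T$. They give every interval of length $\ell$ a mass of at least $1/\lfloor T/\ell\rfloor$, and their total mass is the optimum of an integer knapsack. This explains why no independence system is worse for the algorithm than the integer knapsack. Two questions raised in [1] are not addressed here, and may be worth revisiting with such multipliers.

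**Joint analysis.** Can a suitable weighting of time give a better guarantee for a combination of iterated greedy algorithms on general independence systems?

**Bounded multiplicities.** Is there a similar reduction to a knapsack bound when the number of activations of each element is limited?

## Appendices

### A Proof of the Claim for Theorem 1

**Claim 1.** *If $j\ge1$ and $t$ is an integer with $0\le t\le T/s_j$, then $f(t)\le\sum_{i\ge j}1/s_i$. In particular, $f(T)\le\alpha$.*

*Proof.* We use induction on $t$, for all $j$ at once. The case $t=0$ is clear. For $t>0$, take an optimal packing for capacity $t$. Each of its items has size $\ell\le T/s_j$, so $\lfloor T/\ell\rfloor\ge s_j$.

Suppose that some item has $\lfloor T/\ell\rfloor=s_j$. Then $\ell>T/(s_j+1)$, so
$$0\le t-\ell<\frac T{s_j}-\frac T{s_j+1}=\frac T{s_{j+1}}.$$
Removing this item and applying the induction hypothesis gives
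$$f(t)\le\frac1{s_j}+f(t-\ell)\le\sum_{i\ge j}\frac1{s_i}.$$

Otherwise every item has $k=\lfloor T/\ell\rfloor\ge s_j+1$. Since $1/(k+1)<\ell/T$, its value is
$$\frac1k=\Big(1+\frac1k\Big)\frac1{k+1}\le\Big(1+\frac1{s_j+1}\Big)\frac\ell T .$$
The sizes sum to at most $T/s_j$, and therefore
$$f(t)\le\Big(1+\frac1{s_j+1}\Big)\frac1{s_j}=\frac1{s_j}+\frac1{s_{j+1}}.$$
This completes the induction. Taking $j=1$ and $t=T$ gives $f(T)\le\alpha$. □

### B Tightness proof

*Proof of Proposition 1.* The upper bound is contained in (3). For the lower bound, let $A=\{0,1,\dots,T\}$, and let $\mathcal X$ consist of the sets with at most one element. For $a\in[T]$ put $\tau_a=a$ and $w_a=h(a)/a$, so that $w'_a=1$. Put $\tau_0=T$ and $w_0=1/(\beta T)$, so that $w'_0=1/\beta$.

Then $G=\{0\}$ is a $\beta$-approximate answer in step 2, and it gives $\mathrm{Alg}=1/\beta$. An activation of $a\in[T]$ earns $h(a)$. Scheduling the items of an optimal packing for capacity $T$ one after another therefore earns $f(T)$. Hence $\mathrm{Opt}/\mathrm{Alg}\ge\beta f(T)$.

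For the limit we use the standard extremal packing (cf. [7, 8]). Fix $n\ge1$, let $T\ge ns_{n+1}$, and take the sizes $\ell_j=\lfloor T/(s_j+1)\rfloor+1$ for $j\in[n]$. Since $1/(s_j+1)=1/s_j-1/s_{j+1}$, we have
$$\sum_{j=1}^n\ell_j\le T\Big(1-\frac1{s_{n+1}}\Big)+n\le T.$$
Also $\ell_j>T/(s_j+1)$, so $h(\ell_j)\ge1/s_j$. It follows that $\sum_{j=1}^n1/s_j\le f(T)\le\alpha$ for all $T\ge ns_{n+1}$. As $n$ is arbitrary, $f(T)\to\alpha$. □
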